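\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\begin{document}
\title{Reading Capacity of Binary Photodegradable Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an optical memory whose cells are pure-loss reflectors. It is
written with an arbitrary error correcting code, and read by an ideal quantum
device which may use any state of light and revisit the cells any number of
times. For binary cells that absorb a mean number $A$ of photons, we prove
that the capacity is exactly the binary entropy $H(A/2A_{th})$ below an
explicit threshold $A_{th}$, and one bit above it. Laser pulses, a cavity and
a quantum receiver with feedback attain this value, so non-classical light
does not increase it. When the mean number $N$ of incident photons is fixed
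instead, we obtain the exact capacity of binary phase memories, and that of
all other binary memories within a factor $1+\sqrt2$. For every finite
alphabet we show that the capacity is asymptotic to $\kappa N\log(1/N)$ as
$N\to0$, with an explicit $\kappa$, even for adaptive readers that visit each
cell only once.
\end{abstract}

\maketitle

Quantum optics offers two ways of learning more about an object from the same
amount of light. One is to prepare the light in a non-classical state, meaning
a state which is not a mixture of coherent states. The other is to send the
light back to the object several times~\cite{Multipass}. Pirandola~\cite{Pir}
showed that the first helps in the readout of an optical memory: at a fixed
number of photons per cell, entangled light can beat every classical source.
He also showed that this reduces the overhead of error correction, and
proposed it as a safe way to read photodegradable media. The limit of both
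applications is set by the \emph{reading capacity}, the largest number of bits
per cell that can be retrieved reliably within a given photon budget.

This capacity has resisted computation. Reference~\cite{PLG} evaluated it for
non-adaptive classical transmitters and gave lower bounds for quantum ones,
and phase memories were studied in Ref.~\cite{GS}. Upper bounds are difficult
because the probe can be tailored to the code, which can make the rate
superadditive~\cite{LP}, and because each probe can depend on the light
collected before~\cite{DW}. The best general results known to us at finite
energy are the semidefinite bounds of Singh, Huang and Wilde~\cite{SHW}, for
finite-dimensional cells that are probed once. For a single cell probed many
times, Mitchison, Massar and Pironio~\cite{MMP} bounded the absorption needed
to reach a given error probability. Their bound does not cover coded memories.

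In this Letter we compute the capacity of every binary pure-loss memory at
fixed mean absorption, over all codes and all readers. The converse is an
entropy inequality which holds however the cells are correlated. The optimal
reader needs a quantum receiver, but it shines only laser light on the memory.
We then return to the constraint of Ref.~\cite{Pir}, on incident photons.
There we find the capacity exactly for binary phase memories, and
asymptotically in the regimes of few photons and of low contrast.

Let a memory have $m$ cells, each holding a letter $x$ from an alphabet of
size $q\ge2$. The letters have distinct complex reflection amplitudes
$\alpha_x$, with reflectivity $r_x=|\alpha_x|^2\le1$ and loss $l_x=1-r_x$. In
a \emph{pass}, the reader sends finitely many modes to one cell, and each
returns as $\hat a\to\alpha_x\hat a+\sqrt{l_x}\,\hat e$, with $\hat e$ in the
vacuum. A \emph{reader} makes a finite sequence of passes, with arbitrary
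quantum operations on its own systems before, between and after them. Since
it can send the vacuum, this includes choosing cells adaptively or in
superposition. A \emph{single-pass} reader makes one pass on each cell, in a
fixed order. This is the adaptive model of Refs.~\cite{DW,SHW}, and it
contains the transmitters of Refs.~\cite{Pir,PLG}. We speak of a \emph{laser
reader} if the light sent in every pass is in a coherent state, given the
stored word and the earlier measurement outcomes.

Let $mN_x$ be the expected number of photons, summed over all passes, that
hit cells holding $x$. The \emph{energy} and the \emph{dose} per cell are
\begin{equation}
N=\sum_xN_x~,\qquad A=\sum_xl_xN_x~.
\end{equation}
Thus every photon that is not reflected counts as absorbed. A rate $R$ is
achievable if there are codes with $2^{mR}$ equiprobable messages, and readers
within the budget, whose error probability vanishes as $m\to\infty$. The
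supremum of such rates is denoted by $C_{abs}(A)$ at dose at most $A>0$, by
$C(N)$ at energy at most $N>0$, and by $C_1(N)$ when the reader is also
single-pass. Our results are unchanged if the budget is imposed for each
message separately.

Logarithms are in base two. We write $H$ for the binary entropy,
$\bar H(p):=H(\min\{p,1/2\})$, and $g(\nu):=(1+\nu)\log(1+\nu)-\nu\log\nu$.
For a binary memory we set
\begin{equation}
d:=|\alpha_1-\alpha_0|~,\qquad \eta:=\sqrt{d^2+l_0l_1}-\sqrt{l_0l_1}~.
\end{equation}
We begin with a bound that applies to every code and every reader (all proofs
are in the Appendix).

\begin{theorem}[information bound]\label{Tbound}
Let the memory hold a random word with any distribution. For a reader of
finite energy, let $I$ be the mutual information between the word and the
final quantum system of the reader. If $q=2$, then
\begin{equation}
I\le m\,\bar H\big(\eta\sqrt{N_0N_1}\big)~.\label{B1}
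\end{equation}
For any $q$, and any complex $w$ with $|w|<1$,
\begin{gather}
I\le m\,[\,g(\nu)+(\nu+A)\log q\,]~,\label{B2}\\
\nu:=\sum_xN_x\frac{|\alpha_x-w|^2}{1-|w|^2}~.\nonumber
\end{gather}
\end{theorem}

The proof of Eq.~(\ref{B1}) hands the absorbed photons to the reader, so one
might expect the bound to be loose. At fixed dose it is attained. This is our
central result.

\begin{theorem}[photodegradable memory]\label{Tdose}
For every binary memory with $l_0,l_1>0$ and every $A>0$,
\begin{equation}
C_{abs}(A)=\bar H\!\left(\frac{A}{2A_{th}}\right),\qquad
A_{th}:=\frac{\sqrt{l_0l_1}}{\eta}~.
\end{equation}
All smaller rates are achieved by laser readers.
\end{theorem}

The optimal reader closes a cavity around the cell. The cavity is tuned so
that the two letters return opposite amplitudes and absorb equally. The reader
sends in a faint laser pulse and filters the output. The filter either yields
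one of two states with a prescribed overlap, or fails and leaves no
information. After a failure the reader tries again. The states obtained from
all the cells are finally decoded by a collective measurement.

As an example take $\alpha_x=\sqrt{r_x}$ with $r_0=0.85$ and $r_1=0.95$, a
memory considered in Ref.~\cite{Pir}. One absorbed photon per cell gives a
capacity of $0.42$ bits, against $0.06$ bits for a single coherent pulse on
equiprobable letters. The overhead of error correction vanishes at
$A_{th}\simeq5.86$ photons, and no reader can make it vanish at a lower dose.

The same reader also attains the single-cell bound of Ref.~\cite{MMP} for
equal priors, $A\ge A_{th}[1-2\sqrt{P_{err}(1-P_{err})}]$. That work
approached the bound numerically, using single photons and real amplitudes. It
left complex amplitudes open and suggested that coherent light would do worse.

\textit{Fixed energy}.~With a different tuning of the cavity, the same method
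applies to the number of incident photons.

\begin{theorem}[fixed energy]\label{Tenergy}
For a binary memory let $\bar l:=(l_0+l_1)/2$ and
$\eta':=\sqrt{d^2+\bar l^{\,2}}-\bar l$. For every $N>0$,
\begin{equation}
\bar H(\eta'N/2)\le C(N)\le\bar H(\eta N/2)~.\label{sandwich}
\end{equation}
The two sides differ by at most a factor $1+\sqrt2$, and they coincide when
$r_0=r_1$. The lower bound is achieved by laser readers.
\end{theorem}

This determines the capacity of all binary phase memories, with any loss and
at any energy. For instance, the amplitudes $\pm\sqrt r$ give
$C(N)=\bar H(rN)$. For the memory of the previous example, the two sides of
Eq.~(\ref{sandwich}) are within $14\%$ of each other.

\textit{Few photons}.~At low energy we can close the gap, allow any finite
alphabet, and dispense with repeated visits.

\begin{theorem}[few photons]\label{Tfew}
Fix a memory with any finite alphabet, and let
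\begin{equation}
\kappa:=\min_{|w|<1}\max_x\frac{|\alpha_x-w|^2}{1-|w|^2}~.\label{kappa}
\end{equation}
As $N\to0$,
\begin{align}
C(N)&=\kappa N\log(1/N)+O(N)~,\\
C_1(N)&=\kappa N\log(1/N)+O\big(N\log\log(1/N)\big)~,
\end{align}
and laser readers achieve both expansions. If all $l_x>0$, the same holds at
fixed dose, with $A$ in place of $N$ and an extra factor $1/l_x$ inside the
maximum.
\end{theorem}

For the memories of Ref.~\cite{Pir}, which have $\alpha_x=\sqrt{r_x}$, this
gives
\begin{equation}
\kappa=\frac{(\sqrt{r_1}-\sqrt{r_0})^2}{4-(\sqrt{r_0}+\sqrt{r_1})^2}~.
\label{kappareal}
\end{equation}
The capacity of non-adaptive classical transmitters is~\cite{PLG}
\begin{equation}
C_c(N)=H\big[(1-e^{-Nd^2/2})/2\big]~,\label{Cc}
\end{equation}
whose leading coefficient is $d^2/4$. For $r_0=0.95$ and $r_1=1$, the optimal
coefficient is about $40$ times larger. A single-pass reader obtains it from a
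code which repeats each letter, so that neighbouring cells stand in for the
round trips of the cavity.

\textit{Low contrast}.~The comparison in Ref.~\cite{Pir} was least conclusive
for $r_0\approx r_1$. In this limit we can find both capacities over the whole
range of rates.

\begin{theorem}[low contrast]\label{Tlow}
For every binary memory with $\alpha_x=\sqrt{r_x}$ and every $N>0$,
\begin{equation}
C_1(N)\le H\!\left[\frac{1-(1-\eta)^N}{2}\right].\label{single}
\end{equation}
If $r_0,r_1\to r\in(0,1)$ and $\eta N\to s\in(0,\infty)$, then
\begin{equation}
C_1(N)\to H\!\left(\frac{1-e^{-s}}{2}\right),\quad C(N)\to\bar H(s/2)~.
\end{equation}
The first limit is approached without adaptivity by displaced two-mode
squeezed vacuum states.
\end{theorem}

In the same limit $C_c(N)\to H[(1-e^{-(1-r)s})/2]$. At low contrast,
entanglement therefore saves a factor $1/(1-r)$ in energy over non-adaptive
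classical transmitters, and no single-pass reader can save more.

\textit{Conclusion}.~The capacity of a binary photodegradable memory depends
on its two amplitudes only through the threshold dose. It is reached with
classical light, once the receiver is quantum and the light can be
recirculated. This does not conflict with Ref.~\cite{Pir}, where each cell is
probed once and without feedback. Our model assumes a lossless reader and no
thermal noise, our budgets constrain mean values, and the number of passes
grows as the capacity is approached. For $r_0\ne r_1$, the exact values of
$C(N)$ and $C_1(N)$ at intermediate energies remain open.

\bigskip
\begin{center}
{\LARGE Appendix}
\end{center}

In Sec.~\ref{Sgram} we recall two standard facts and describe a reader by a
Gram matrix. Sec.~\ref{Sbound} proves the information bound, first for binary
memories and then for any alphabet. Sec.~\ref{Slaser} constructs the laser
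reader. These ingredients are combined in Sec.~\ref{Sbinary} for binary
memories and in Sec.~\ref{Sfew} for few photons. Sec.~\ref{Slow} treats low
contrast.

\section{Readers and Gram matrices\label{Sgram}}

We write $S$ for the von Neumann entropy and use the following facts.

\begin{description}
\item[Converse.] By the Holevo bound and Fano's inequality, a code of rate $R$
read with error probability $\epsilon$ satisfies $(1-\epsilon)mR\le I+1$. A
uniform bound on $I/m$ therefore bounds the capacity.

\item[Coding theorem~\cite{HSW}.] Suppose that a procedure applied to the
letter $x$ leaves a finite-dimensional state $\rho_x$ at mean cost $e_x$. If
$\pi$ is a distribution with $\sum_x\pi_xe_x<E$, then every rate below
$\chi=S(\sum_x\pi_x\rho_x)-\sum_x\pi_xS(\rho_x)$ per use is achievable, with
every codeword costing at most $E$ per use.
\end{description}

Let $P$ be the distribution of the stored word
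$\mathbf x=(x_1,\dots,x_m)$. We work in an auxiliary space with one basis
vector $|\mathbf x\rangle$ for each word of positive probability, and set
$|P\rangle:=\sum_{\mathbf x}\sqrt{P(\mathbf x)}\,|\mathbf x\rangle$. The Gram
matrix of a family of vectors $\{\psi_{\mathbf x}\}$ is the positive operator
\begin{equation}
G_{\mathbf{xy}}:=\sqrt{P(\mathbf x)P(\mathbf y)}\,
\langle\psi_{\mathbf y}|\psi_{\mathbf x}\rangle~.
\end{equation}
It has the same non-zero spectrum as
$\sum_{\mathbf x}P(\mathbf x)|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf x}|$.
Following a protocol through this matrix is standard in quantum query
complexity, and Ref.~\cite{BY} does so for mean costs.

Purify the initial state and all the operations of the reader, and keep the
environment modes. For each word, the global state is then a unit vector
$\psi_{\mathbf x}$. The Gram matrix starts as $|P\rangle\langle P|$ and is
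unchanged by the operations of the reader. At the end $I\le S(G)$, by data
processing.

A pass on a cell holding $x$ acts as the isometry $V_x$ that sends
$\hat a^\dagger\to\alpha_x\hat a^\dagger+\lambda_x\hat e^\dagger$ in each
signal mode. Here $|\lambda_x|^2=l_x$, and we may choose the phase of
$\lambda_x$ freely. We have~\cite{MMP,Nair}
\begin{equation}
V_y^\dagger V_x=\mu_{xy}^{\hat n}~,\qquad
\mu_{xy}:=\alpha_x\bar\alpha_y+\lambda_x\bar\lambda_y~,
\end{equation}
where $\hat n$ counts the signal photons. For a pass on cell $i$, let $\Pi_x$
project onto the words with $x_i=x$, and put
\begin{gather}
T:=\sum_x\alpha_x\Pi_x~,\qquad L:=\sum_x\lambda_x\Pi_x~,\\
\Phi(X):=TXT^\dagger+LXL^\dagger~.
\end{gather}
The map $\Phi$ is positive and leaves each block $\Pi_xX\Pi_x$ unchanged. Let
$G^{(n)}$ be the Gram matrix of the components with $n$ signal photons. The
pass then acts as
\begin{equation}
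G=\sum_nG^{(n)}\ \longrightarrow\ G'=\sum_n\Phi^n(G^{(n)})~.\label{pass}
\end{equation}
By the definition of $N_x$,
\begin{equation}
\sum_{\text{passes}}\ \sum_nn\,\Tr[\Pi_xG^{(n)}]=mN_x~.\label{count}
\end{equation}

\section{Information bound\label{Sbound}}

\subsection{Binary memories}

Let $Z_i|\mathbf x\rangle:=(-1)^{x_i}|\mathbf x\rangle$.

\begin{lemma}\label{Lentropy}
Suppose that a density operator has the form
\begin{equation}
G=|P\rangle\langle P|+\sum_t\big(Z_{i_t}R_tZ_{i_t}-R_t\big)~,
\end{equation}
where $R_t\ge0$ and $\sum_t\Tr R_t\le mp$. Then $S(G)\le m\bar H(p)$.
\end{lemma}

The continuity of entropy in the quantum Wasserstein distance~\cite{DPT} gives
this bound with an extra term $mp\log3$, which would not determine the
capacity. The proof below adapts an idea of Polyanskiy and Wu~\cite{PW}, that
the logarithm of a smoothed distribution is Lipschitz. For lossless queries
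with a hard limit on their number, a corresponding count appears in
Ref.~\cite{FGGS}.

\textbf{Proof.}~~The cases $p=0$ and $p\ge1/2$ are trivial, since the
dimension is at most $2^m$. For $0<p<1/2$, define the commuting maps
$\mathcal D_i(X):=(1-p)X+pZ_iXZ_i$, and
\begin{equation}
\sigma:=\mathcal D_1\cdots\mathcal D_m(|P\rangle\langle P|)~,\qquad
Y:=-\log\sigma~.
\end{equation}
Expanding the product gives $\sigma\ge(2p)^m\,\mathrm{diag}(P)$, so $\sigma$
is invertible. It also gives $\sigma\ge(1-p)^m|P\rangle\langle P|$. Hence, by
Jensen's inequality,
\begin{equation}
\langle P|Y|P\rangle\le\log\langle P|\sigma^{-1}|P\rangle\le-m\log(1-p)~.
\label{start}
\end{equation}
For each $i$ we can write $\sigma=\mathcal D_i(\omega)$ with $\omega\ge0$.
Since $p<1/2$,
\begin{equation}
Z_i\sigma Z_i=p\,\omega+(1-p)Z_i\omega Z_i\ge\frac{p}{1-p}\,\sigma~.
\end{equation}
The logarithm is operator monotone, so $Z_iYZ_i-Y\le\log[(1-p)/p]$. Using the
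positivity of the relative entropy, we conclude that
\begin{align}
S(G)&\le\Tr(GY)\nonumber\\
&\le-m\log(1-p)+mp\log\frac{1-p}{p}~,
\end{align}
and the last expression equals $mH(p)$.~$\blacksquare$

\bigskip

\textbf{Proof of Eq.~(\ref{B1}).}~~For one pass, define
\begin{equation}
Q:=\sum_n\sum_{j=0}^{n-1}\Phi^j(G^{(n)})\ge0~.
\end{equation}
Then $\Tr(\Pi_xQ)=\sum_nn\Tr[\Pi_xG^{(n)}]<\infty$, and Eq.~(\ref{pass})
telescopes to
\begin{equation}
G'-G=\Phi(Q)-Q=-(1-\mu_{01})\Pi_0Q\Pi_1+\text{h.c.}
\end{equation}
Let $\theta$ be the argument of $1-\alpha_0\bar\alpha_1$. As in
Ref.~\cite{MMP}, choose
$\lambda_0\bar\lambda_1=\sqrt{l_0l_1}\,e^{i\theta}$. The identity
\begin{equation}
|1-\alpha_0\bar\alpha_1|^2=d^2+l_0l_1\label{ident}
\end{equation}
then gives $1-\mu_{01}=\eta e^{i\theta}$. For $y>0$ set
\begin{equation}
\Theta:=ye^{i\theta}\Pi_0+y^{-1}\Pi_1~,\qquad
R:=\frac\eta2\,\Theta Q\Theta^\dagger~.
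\end{equation}
Since $Z_iRZ_i-R=-2\Pi_0R\Pi_1+\text{h.c.}$, we obtain $G'-G=Z_iRZ_i-R$. By
Eq.~(\ref{count}), the traces of the operators $R$ over all passes add up to
$m\eta(y^2N_0+y^{-2}N_1)/2$. Apply Lemma~\ref{Lentropy} and take the infimum
over $y$.~$\blacksquare$

\subsection{Arbitrary alphabets}

Here we must use the fact that the reader does not hold the lost photons. We
only tell it how many were lost.

\textbf{Proof of Eq.~(\ref{B2}).}~~Measure the photon number of every
environment mode and give the record $b$ to the reader. This cannot decrease
$I$. For each record, the reader holds unnormalized vectors
$\psi_{\mathbf x,b}$ with Gram matrix $G_b$. Let $\Delta$ erase the
off-diagonal entries, so that $\sum_b\Delta G_b=\mathrm{diag}(P)$. Because the
states are pure given $\mathbf x$ and $b$, the conditional entropy of the word
is $\sum_bD(G_b\|\Delta G_b)$, where $D(X\|X'):=\Tr X(\log X-\log X')$. Thus
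\begin{equation}
I\le S[\mathrm{diag}(P)]-\sum_bD(G_b\|\Delta G_b)~.\label{flag}
\end{equation}

Let $\mathcal P_i(X):=\sum_x\Pi_xX\Pi_x$ be the pinching at cell $i$. Fix
$0<p<1$. For a set $K$ of cells, define
\begin{equation}
\sigma_K:=\prod_{i\in K}\mathcal P_i\prod_{i\notin K}
\big[(1-p)\,\mathrm{id}+p\mathcal P_i\big]\,(|P\rangle\langle P|)
\end{equation}
and $Y_K:=-\log\sigma_K$. We have $\Delta\sigma_K=\mathrm{diag}(P)$ and
$\sigma_K\ge p^m\,\mathrm{diag}(P)>0$. The data processing inequality
$D(G_b\|\sigma_K)\ge D(\Delta G_b\|\Delta\sigma_K)$ can be rewritten as
\begin{equation}
-D(G_b\|\Delta G_b)\le\Tr\,G_b[Y_K+\log\mathrm{diag}(P)]~.
\end{equation}
Take for $K$ the set $K(b)$ of cells where at least one photon has been lost.
Summing over $b$, Eq.~(\ref{flag}) becomes
\begin{equation}
I\le\Psi:=\sum_b\Tr\big[G_bY_{K(b)}\big]~.
\end{equation}
Before the first pass $\Psi\le-m\log(1-p)$, exactly as in Eq.~(\ref{start}).
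The operations of the reader leave $\Psi$ unchanged. It remains to bound its
growth in a pass on cell $i$.

Fix a record $b$, with $K=K(b)$, and put $Y':=Y_{K\cup\{i\}}$ and
$W:=Y_K-Y'$. After the pass, the extension of $b$ with no new loss has Gram
matrix $\sum_nT^nG_b^{(n)}T^{\dagger n}$ and keeps the set $K$. All the other
extensions have the set $K\cup\{i\}$. The Gram matrices of all the extensions
add up to $\sum_n\Phi^n(G_b^{(n)})$. Since $Y'$ commutes with every $\Pi_x$,
we have $\Tr[\Phi(X)Y']=\Tr(XY')$. The contribution of $b$ to $\Psi$ therefore
changes by
\begin{equation}
\sum_n\Tr\big[G_b^{(n)}(T^{\dagger n}WT^n-W)\big]~.\label{change}
\end{equation}

Next we have
\begin{equation}
p\,\sigma_{K\cup\{i\}}\le\sigma_K\le q\,\sigma_{K\cup\{i\}}~.
\end{equation}
The first inequality follows from the definition. The second is the pinching
inequality $X\le q\mathcal P_i(X)$ for $X\ge0$. By operator monotonicity,
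$W=\Lambda F-\log q$ with $\Lambda:=\log(q/p)$ and $0\le F\le1$. For any
vector $\xi$, the triangle and Cauchy-Schwarz inequalities give
\begin{align}
\|F^{1/2}T\xi\|^2&\le\big(|w|\,\|F^{1/2}\xi\|+\|(T-w)\xi\|\big)^2\nonumber\\
&\le\|F^{1/2}\xi\|^2+\frac{\|(T-w)\xi\|^2}{1-|w|^2}~.
\end{align}
Hence $T^\dagger WT-W\le B$, where
\begin{equation}
B:=\sum_x\Big(\Lambda\frac{|\alpha_x-w|^2}{1-|w|^2}+l_x\log q\Big)\Pi_x~.
\end{equation}
Since $B\ge0$ commutes with the contraction $T$, telescoping gives
$T^{\dagger n}WT^n-W\le nB$. Insert this in Eq.~(\ref{change}), sum over
records and passes, and use Eq.~(\ref{count}). The result is
\begin{equation}
I/m\le-\log(1-p)+\nu\log(q/p)+A\log q~.
\end{equation}
Letting $p\to\nu/(1+\nu)$ proves Eq.~(\ref{B2}).~$\blacksquare$

\section{Laser reader\label{Slaser}}

\subsection{Cavity}

For $|w|<1$ put $\tau:=\sqrt{1-|w|^2}$ and
\begin{equation}
f_x:=\frac{\alpha_x-w}{1-\bar w\alpha_x}~,\qquad
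v_x:=\frac{\tau}{1-\bar w\alpha_x}~.
\end{equation}
These are the reflected and internal amplitudes of a cavity closed by the
cell. Direct expansion gives
\begin{align}
f_x-f_y&=v_xv_y(\alpha_x-\alpha_y)~,\label{M1}\\
1-f_x\bar f_y&=v_x\bar v_y(1-\alpha_x\bar\alpha_y)~.\label{M2}
\end{align}
We need a version with finitely many passes. Feedback loops are unrolled in
the same way in Ref.~\cite{BJY}.

\begin{lemma}\label{Lcavity}
For each $J\ge1$ there is a passive linear circuit, making $J$ single-mode
passes on the letter $x$, which maps every coherent state $|\beta\rangle$ to
$|\beta f_x^{(J)}\rangle$. Only coherent states hit the cell, with
$|\beta|^2u_x^{(J)}$ mean photons in total. For fixed $w$,
\begin{equation}
f_x^{(J)}=f_x+O(1/J)~,\quad u_x^{(J)}=|v_x|^2+O(1/J)~.
\end{equation}
\end{lemma}

\textbf{Proof.}~~Split the input into $J$ pulses of amplitude
$\beta':=\beta/\sqrt J$. Let $z_t$ be the amplitude sent in pass $t$, with
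$z_0:=0$. At step $t$, a beam splitter combines pulse $t$ with the light
returned by pass $t-1$, so that
\begin{equation}
\begin{pmatrix}o_t\\ z_t\end{pmatrix}=
\begin{pmatrix}-w&\tau\\ \tau&\bar w\end{pmatrix}
\begin{pmatrix}\beta'\\ \alpha_xz_{t-1}\end{pmatrix}.
\end{equation}
The matrix is unitary, and the solution is
\begin{align}
z_t&=\beta'v_x\big[1-(\bar w\alpha_x)^t\big]~,\\
o_t&=\beta'\big[f_x-\tau\alpha_xv_x(\bar w\alpha_x)^{t-1}\big]~.
\end{align}
Recombine the outputs into a mode of amplitude $J^{-1/2}\sum_to_t$. All modes
are in a product of coherent states, so the others can be discarded. Both
estimates follow by summing geometric series of ratio at most
$|w|$.~$\blacksquare$

\subsection{Filter}

The next step uses the state separation of Chefles and Barnett~\cite{CB}. The
idea of repeating after an uninformative failure appears, with single photons,
in Ref.~\cite{MMP}.

\begin{lemma}\label{Lfilter}
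Consider a binary cell, and let $|w|<1$, $0<p\le1/2$ and $\delta>0$. There is
a laser reader which outputs one of two pure states with overlap $1-2p$,
according to the letter, except for a heralded failure whose probability is
independent of the letter and at most $\delta$. On the letter $x$ it uses at
most $n_x+\delta$ mean photons, where
\begin{equation}
n_x:=\frac{4p\,|v_x|^2}{|f_1-f_0|^2}~.\label{nx}
\end{equation}
For equiprobable letters, its output has $\chi\ge(1-\delta)H(p)$.
\end{lemma}

\textbf{Proof.}~~Run the circuit of Lemma~\ref{Lcavity} with $J$ large and
$\beta\ne0$ small. Up to irrelevant phases, its two outputs $\phi_0,\phi_1$
have inner product
\begin{equation}
k=\exp\big(-|\beta|^2|f_1^{(J)}-f_0^{(J)}|^2/2\big)\in(1-2p,1)~.
\end{equation}
Take unit vectors with $\langle\varphi_0|\varphi_1\rangle=1-2p$ and a third
unit vector $\varphi_\perp$ orthogonal to both. With $p_s:=(1-k)/2p$, the map
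\begin{equation}
\phi_x\to\sqrt{p_s}\,\varphi_x+\sqrt{1-p_s}\,\varphi_\perp
\end{equation}
preserves inner products, so the reader can implement it. The reader then
tests for $\varphi_\perp$. If it finds $\varphi_\perp$, it starts again with a
new pulse. Otherwise it keeps $\varphi_x$ and sends no more light.

A large enough finite limit on the number of attempts makes the probability
that they all fail at most $\delta$. The mean number of attempts is at most
$1/p_s$. The mean number of photons is thus at most
$2p|\beta|^2u_x^{(J)}/(1-k)$, which tends to $n_x$ as $\beta\to0$ and
$J\to\infty$. Finally, the equal mixture of $\varphi_0$ and $\varphi_1$ has
eigenvalues $p$ and $1-p$.~$\blacksquare$

\section{Capacities of binary memories\label{Sbinary}}

\subsection{``Photodegradable memory'' theorem}

\textbf{Proof.}~~We have $A=l_0N_0+l_1N_1\ge2\sqrt{l_0l_1N_0N_1}$, that is,
$\eta\sqrt{N_0N_1}\le A/2A_{th}$. The upper bound follows from Eq.~(\ref{B1}).

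For the lower bound, let $w$ be the midpoint of $\alpha_0$ and $\alpha_1$ in
the hyperbolic metric of the open unit disc. The map
$\alpha\to(\alpha-w)/(1-\bar w\alpha)$ is an isometry of this metric and sends
$w$ to $0$. Hence $f_1=-f_0$. Put $\rho:=|f_0|\in(0,1)$. By Eqs.~(\ref{M2})
and~(\ref{ident}), $l_x|v_x|^2=1-\rho^2$ for both letters, and
\begin{equation}
\frac{1+\rho^2}{1-\rho^2}=\frac{|1-\alpha_0\bar\alpha_1|}{\sqrt{l_0l_1}}
=1+\frac1{A_{th}}~.
\end{equation}
So $A_{th}=(1-\rho^2)/2\rho^2$, and Eq.~(\ref{nx}) gives
\begin{equation}
l_0n_0=l_1n_1=2pA_{th}~.
\end{equation}
By Lemma~\ref{Lfilter} and the coding theorem, laser readers achieve every
rate below $H(p)$ whenever $p\le1/2$ and $2pA_{th}<A$. The supremum over such
$p$ is $\bar H(A/2A_{th})$.~$\blacksquare$

\bigskip

If the two output states are instead measured cell by cell, the minimum error
probability obeys $2\sqrt{P_{err}(1-P_{err})}=1-2p$. So the same reader comes
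arbitrarily close to the bound of Ref.~\cite{MMP} quoted in the Letter.

\subsection{``Fixed energy'' theorem}

\textbf{Proof.}~~The upper bound follows from Eq.~(\ref{B1}) and
$\sqrt{N_0N_1}\le N/2$. For the lower bound, set
\begin{equation}
M:=\bar l+\sqrt{d^2+\bar l^{\,2}}=\frac{d^2}{\eta'}~,\quad
w:=\frac{\alpha_0+\alpha_1}{r_0+r_1+M}~.
\end{equation}
From $M^2-2\bar lM=d^2$ and $|\alpha_0+\alpha_1|^2=2(r_0+r_1)-d^2$ we get
\begin{equation}
|\alpha_0+\alpha_1|^2=(r_0+r_1+M)(2-M)~.
\end{equation}
Therefore
\begin{equation}
\bar w(\alpha_0+\alpha_1)=(r_0+r_1+M)|w|^2=2-M~.
\end{equation}
In particular $|w|<1$, because $M>\bar l$. It also follows that
\begin{equation}
\sum_x\frac1{|v_x|^2}=\frac{2-2(2-M)+(r_0+r_1)|w|^2}{1-|w|^2}=M~.
\end{equation}
By Eqs.~(\ref{M1}) and~(\ref{nx}), $n_x=4p/(d^2|v_{1-x}|^2)$, and so
\begin{equation}
\frac{n_0+n_1}2=\frac{2pM}{d^2}=\frac{2p}{\eta'}~.
\end{equation}
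Lemma~\ref{Lfilter} and the coding theorem give $C(N)\ge\bar H(\eta'N/2)$.

If $r_0=r_1$ then $\eta=\eta'$. In general
$0\le\bar l-\sqrt{l_0l_1}\le|l_0-l_1|/2\le d$. Since
$\sqrt{d^2+l^2}-l=d\,e^{-\mathrm{arsinh}(l/d)}$, and $\mathrm{arsinh}$ is
increasing and subadditive on $[0,\infty)$, we have
$\eta/\eta'\le e^{\mathrm{arsinh}\,1}=1+\sqrt2$. The same factor bounds the
ratio of the rates, because $\bar H$ is concave and non-decreasing with
$\bar H(0)=0$.~$\blacksquare$

\section{``Few photons'' theorem\label{Sfew}}

\textbf{Proof.}~~We treat both budgets at once, as $\sum_xc_xN_x\le E$ with
$c_x=1$ or $c_x=l_x>0$. Define
\begin{equation}
h_x(w):=\frac{|\alpha_x-w|^2}{c_x(1-|w|^2)}=\frac{|f_x|^2}{c_x|v_x|^2}~.
\end{equation}
Since the amplitudes are distinct, $\max_xh_x(w)$ is positive and diverges as
$|w|\to1$. Fix a point $w$ where it takes its minimum value $\kappa$.

In Eq.~(\ref{B2}) we then have $\nu\le\kappa E$ and $A\le E$. Both capacities
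are therefore at most
\begin{equation}
g(\kappa E)+(\kappa+1)E\log q=\kappa E\log(1/E)+O(E)~.
\end{equation}

For the lower bounds we first choose the distribution of the letters. Call $x$
active if $h_x(w)=\kappa$. Differentiation gives
\begin{equation}
\frac{\partial h_x}{\partial\bar w}
=-\frac{|1-\bar w\alpha_x|^2}{c_x(1-|w|^2)^2}\,f_x~.
\end{equation}
If $0$ were outside the convex hull of the active $f_x$, some direction in the
$w$ plane would decrease all the active $h_x$, against the choice of $w$. So
there is a distribution $\pi$ on the active letters with $\sum_x\pi_xf_x=0$.
The variance of $f$ under $\pi$ is
\begin{equation}
\sum_x\pi_x|f_x|^2=\kappa\sum_x\pi_xc_x|v_x|^2~.
\end{equation}
Now apply Lemma~\ref{Lcavity}. Let $V_J$ be the variance of $f^{(J)}$ and
$U_J:=\sum_x\pi_xc_xu_x^{(J)}$. Then $U_J$ has a positive limit, and
$V_J/U_J=\kappa+O(1/J)$. One use of the circuit has mean cost $|\beta|^2U_J$.

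The outputs are pure, so $\chi=S(\bar\rho)$, where $\bar\rho$ is their
average. Uniformly in $J$,
\begin{align}
\Tr\bar\rho^2&=\sum_{x,y}\pi_x\pi_y\,e^{-|\beta|^2|f_x^{(J)}-f_y^{(J)}|^2}
\nonumber\\
&=1-2|\beta|^2V_J+O(|\beta|^4)~.
\end{align}
The largest eigenvalue $\lambda$ of $\bar\rho$ lies between $\Tr\bar\rho^2$
and its square root, and $S(\bar\rho)\ge H(1-\lambda)$. For small $\beta$ this
gives
\begin{equation}
\chi\ge H\big(|\beta|^2V_J-O(|\beta|^4)\big)~.
\end{equation}

If cells can be revisited, run the circuit on each cell. Let $|\beta|^2U_J$
increase to $E$, and let $J\to\infty$. The coding theorem gives the rate
\begin{equation}
H\big(\kappa E-O(E^2)\big)=\kappa E\log(1/E)+O(E)~.
\end{equation}
For a single-pass reader, write each letter in $J$ consecutive cells and make
pass $t$ of the circuit on copy $t$. Now $|\beta|^2U_J$ can approach $JE$, and
the capacity per cell is at least
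\begin{equation}
\frac1J\,H\Big(JE\,\big[\kappa-O(1/J+JE)\big]\Big)~.
\end{equation}
For $J=\lceil\log(1/E)\rceil$ this equals
$\kappa E\log(1/E)-O(E\log\log(1/E))$.~$\blacksquare$

\bigskip

To obtain Eq.~(\ref{kappareal}), take $c_x=1$ and two real amplitudes.
Replacing $w$ by its real part does not increase any $h_x$. For real $w$, the
derivative of $h_x$ has the sign of $w-\alpha_x$. The minimum is therefore at
the crossing point $w=(\alpha_0+\alpha_1)/2$.

\section{``Low contrast'' theorem\label{Slow}}

\textbf{Proof.}~~Take $\lambda_x=\sqrt{l_x}$, so that
$\mu:=\mu_{01}=1-\eta\in[0,1)$. For $\mu=0$, Eq.~(\ref{single}) is trivial.
Otherwise, Eq.~(\ref{pass}) for the pass on cell $i$ reads
\begin{equation}
G'-G=Z_iR_iZ_i-R_i~,\quad R_i:=\sum_n\frac{1-\mu^n}2\,G^{(n)}~.
\end{equation}
There are exactly $m$ passes, the traces of the $G^{(n)}$ form a probability
distribution in each of them, and $n\mapsto\mu^n$ is convex. Hence
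$\sum_i\Tr R_i\le m(1-\mu^N)/2$, and Lemma~\ref{Lentropy} gives
Eq.~(\ref{single}).

In the stated limit we have $d\to0$, $N\to\infty$ and
\begin{equation}
\eta\sim\eta'\sim\frac{d^2}{2(1-r)}~.
\end{equation}
Theorem~\ref{Tenergy} then gives $C(N)\to\bar H(s/2)$, and Eq.~(\ref{single})
gives $\limsup C_1(N)\le H[(1-e^{-s})/2]$.

For the reverse inequality, fix $0<\zeta<1$. Prepare a signal $\hat a$ and an
idler $\hat b$ in the state
$\sqrt{1-\zeta^2}\sum_n\zeta^n|n\rangle|n\rangle$, which is annihilated by
$\hat a-\zeta\hat b^\dagger$. Displace the signal by $\beta>0$, with
$\beta^2=N-(1-\zeta^2)^{-1}$, so that its energy is $N-1$. From the reflected
mode $\hat a'$ and the idler, a two-mode squeezer extracts the mode
\begin{equation}
\hat c:=\frac{\hat a'-\zeta\sqrt r\,\hat b^\dagger}{\sqrt{1-\zeta^2r}}~.
\end{equation}
In terms of the undisplaced inputs, the numerator is
\begin{equation}
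\alpha_x\beta+\alpha_x(\hat a-\zeta\hat b^\dagger)+\sqrt{l_x}\,\hat e
+\zeta(\alpha_x-\sqrt r)\,\hat b^\dagger~.
\end{equation}
The second and third terms annihilate the input state, and the coefficient of
the last tends to zero. With $\gamma_x:=\alpha_x\beta/\sqrt{1-\zeta^2r}$, the
mean of $(\hat c-\gamma_x)^\dagger(\hat c-\gamma_x)$ thus tends to zero. So
does the trace distance between the state of $\hat c$ and the coherent state
$|\gamma_x\rangle$. Moreover
\begin{equation}
\langle\gamma_0|\gamma_1\rangle\to k_\zeta:=
\exp\Big[-\frac{(1-r)s}{1-\zeta^2r}\Big]~.
\end{equation}
Project the mode $\hat c$ onto the span of $|\gamma_0\rangle$ and
$|\gamma_1\rangle$, and output an orthogonal flag if the projection fails. By
continuity of the entropy in dimension three, equiprobable letters give
$\chi\to H[(1-k_\zeta)/2]$. Apply the coding theorem and let
$\zeta\to1$.~$\blacksquare$

\end{document}
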